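# The asymptotic cost of calming the fluid around a floating solid in a linear viscous model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the linearized equations of a solid floating in an unbounded viscous shallow fluid and controlled by a vertical force. Tucsnak and Xu showed that this system is not exponentially stabilizable, although its LQR problem is well posed. For compactly supported initial data, we find the asymptotic cost of reducing the energy to $\exp(-\beta T^{1/3})$ at a large time $T$. If the data are symmetric and have zero volume, this cost converges to the LQR optimum plus $\int_0^\tau\Psi^2$. Here $\tau=2\beta^{3/2}/(3\pi\sqrt\mu)$, $\mu$ is the viscosity, and $\Psi$ is an entire function determined by the data. Outside an explicit exceptional subspace, the excess increases strictly from $0$ to $\infty$ with $\beta$, so the exponent $1/3$ is optimal. For the same non-exceptional data and nondecreasing $m$, a single control can make the energy $O(e^{-m(t)})$ if and only if $\int_1^\infty(m(t)/t)^{3/2}dt<\infty$. For compactly supported data that are not symmetric, or have nonzero volume, the cost diverges.

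## 1. Introduction

This paper deals with the large time control of a rigid body floating on a horizontally unbounded viscous fluid. The model is a simplified description of a point absorber. It was derived for a bounded container by Maity, San Martín, Takahashi and Tucsnak [8]. Its input-output stability in an unbounded fluid was studied by Vergara-Hermosilla, Matignon and Tucsnak [13]. Tucsnak and Xu [12] showed that it is strongly but not exponentially stabilizable, and solved an infinite horizon LQR problem for it. Their results give no decay rate for the energy. We ask how much decay can be obtained, and at what cost.

The solid has unit mass, moves vertically and lies above $\mathcal I=[-a,a]$. Let $\mathcal E=\mathbb R\setminus\mathcal I$ and let $\mu>0$ be the viscosity. The unknowns are the surface elevation $h$, the flux $q$, the pressure $p$ under the solid and the displacement $H$ of the solid. With $u$ denoting the control force, the equations are

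$$
\begin{aligned}
&h_t+q_x=0\quad(x\in\mathbb R),\qquad q_t+h_x-\mu q_{xx}=0\quad(x\in\mathcal E),\\
&h=H,\quad q_t+p_x=0\quad(x\in\mathcal I),\qquad \ddot H=\int_{\mathcal I}p\,dx+u .
\end{aligned}\tag{1.1}
$$

At $x=\pm a$, the flux is continuous and the exterior trace of $h-\mu q_x$ equals the interior trace of $p+H-\mu q_x$.

As in [12], the initial data are real, with $H(0)=H_0$, $\dot H(0)=G_0$, $h_0\in H^1(\mathcal E)$, $q_0\in H^1(\mathbb R)$ and $q_0'=-G_0$ on $\mathcal I$. We extend $h_0$ by $H_0$ on $\mathcal I$. The energy and the cost are

$$
E(t)=\frac12\int_{\mathbb R}(h^2+q^2)\,dx+\frac12\dot H^2,\qquad J(u)=\int_0^\infty(u^2+\dot H^2)\,dt .
$$

We write $\bar u$ for the unique minimizer of $J$ [12, Theorem 1.2].

We call the data *admissible* if $h_0$ and $q_0$ have compact support, $h_0$ is even, $q_0$ is odd and $\int_{\mathbb R}h_0=0$. Admissible data are *trapped* if some $u\in L^2(0,\infty)$ keeps $h=q=0$ outside a fixed bounded interval for all time. Proposition 3.5 describes the trapped data explicitly. In particular, nonzero admissible data with $q_0=0$ or $h_0=0$ are never trapped.

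For $T,\beta>0$ we set

$$
\mathcal U(T,\beta)=\left\{u\in L^2(0,\infty)\ :\ E(T)\le e^{-\beta T^{1/3}}\right\},\qquad \tau(\beta)=\frac{2\beta^{3/2}}{3\pi\sqrt\mu}.
$$

Our first main result gives the limiting cost of this constraint. An infimum over the empty set is $+\infty$.

**Theorem 1.1.** *Let the initial data be compactly supported.*

*(a) If they are admissible, there are real entire functions $\Phi$ and $\Psi$, given by (3.7) and (6.1), such that for every $\beta>0$*

$$
\lim_{T\to\infty}\ \inf_{\mathcal U(T,\beta)}\|u\|_{L^2}^2=\int_0^{\tau(\beta)}\Phi^2\,d\xi,\qquad
\lim_{T\to\infty}\ \inf_{\mathcal U(T,\beta)}J=J(\bar u)+\int_0^{\tau(\beta)}\Psi^2\,d\xi. \tag{1.2}
$$

*The controls of least norm converge in $L^2(0,\infty)$ to $t\mapsto\int_0^{\tau(\beta)}\mathsf J_0(2\sqrt{t\xi})\,\Phi(\xi)\,d\xi$, where $\mathsf J_0$ is the Bessel function.*

*(b) If they are admissible and not trapped, then $\int_0^\infty\Phi^2=\int_0^\infty\Psi^2=\infty$.*

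*(c) If they are not admissible, both infima in (1.2) tend to $+\infty$ for every $\beta>0$.*

This identifies the least energy that a given budget can reach.

**Corollary 1.2.** *Let the data be admissible and not trapped, and let $\delta>0$. There is a unique $\tau_\delta>0$ with $\int_0^{\tau_\delta}\Psi^2=\delta$, and*

$$
\lim_{T\to\infty}T^{-1/3}\log\,\inf\{E(T):J(u)\le J(\bar u)+\delta\}=-\left(\tfrac{3\pi}{2}\sqrt\mu\,\tau_\delta\right)^{2/3}.
$$

The controls above are open-loop and depend on $T$. Our second main result concerns one control for all times.

**Theorem 1.3.** *Let the data be admissible and not trapped, and let $m:[0,\infty)\to[0,\infty)$ be nondecreasing. There is $u\in L^2_{\rm loc}[0,\infty)$ with $E(t)=O(e^{-m(t)})$ if and only if*

$$
\int_1^\infty\left(\frac{m(t)}t\right)^{3/2}dt<\infty. \tag{1.3}
$$

*In that case $u$ can be chosen in $L^2(0,\infty)$.*

For such data, the rate $\exp(-t^{1/3}/(\log t)^\gamma)$ is therefore attainable exactly when $\gamma>2/3$.

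The exponent has a simple explanation. By time $T$, viscosity damps a wave of small frequency $\eta$ by the factor $e^{-\mu T\eta^2/2}$. The control must supply the remaining factor $\exp(-\frac12(\beta T^{1/3}-\mu T\eta^2)_+)$. For a causal control, the price depends on the integral in $\eta$ of the logarithm of this factor. That integral equals $-\pi\tau(\beta)$ for every $T$.

We know of no earlier determination of the best controlled decay for (1.1). Su and Tucsnak [11] described the reachable states of an inviscid model in a bounded tank. Han and Zuazua [6] obtained slow decay rates for Riccati feedbacks of weakly controllable hyperbolic systems. For the heat equation, Fernández-Cara and Zuazua [4] estimated the cost of approximate controllability on bounded domains, and Micu and Zuazua [9] proved the lack of null controllability on a half-line.

Our function-theoretic tools, namely logarithmic integrals, outer functions and infinite products, are classical [5, 7]. Their use to construct controls goes back to Fattorini and Russell [3]. Lower bounds on control costs through a Poisson representation appear in Coron and Guerrero [2]. We use these tools to identify the limit of the sets $\mathcal U(T,\beta)$ in the sense of Mosco [10].

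Section 2 collects background on transforms, and Section 3 describes the wave radiated by the solid. Section 4 proves the necessary condition on controls, and Section 5 constructs controls. The main results are proved in Section 6. Four technical lemmas are proved in the Appendix.

## 2. Some background on Hankel and Borel transforms

A hat denotes the Laplace transform. It identifies $L^2(0,\infty)$ with the Hardy space $\mathbb H^2$ of the right half-plane. We use two standard facts [5, Chapter II]. First, every $F\in\mathbb H^2$ satisfies

$$
\log|F(s)|\le\int_{\mathbb R}P_s(\eta)\log|F(i\eta)|\,d\eta,\qquad P_s(\eta)=\frac{\operatorname{Re}s}{\pi|s-i\eta|^2}. \tag{2.1}
$$

Second, if $F\not\equiv0$ is bounded and analytic in a disc, then $\log|F|$ is integrable on the boundary circle.

The Hankel transform $\mathcal H$ is defined by $\widehat{\mathcal Hu}(\sigma)=\sigma^{-1}\hat u(1/\sigma)$. Its kernel is $\mathsf J_0(2\sqrt{t\xi})$. It is a unitary involution of $L^2(0,\infty)$, since it multiplies the orthogonal basis functions $(s-1)^k/(s+1)^{k+1}$ of $\mathbb H^2$ by $(-1)^k$.

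If $f(s)=\sum f_ks^k$ is analytic at $0$, its Borel transform is $\mathfrak Bf(\xi)=\sum f_k\xi^k/k!$. This is an entire function of exponential type, with Laplace transform $\sigma^{-1}f(1/\sigma)$ for large $\operatorname{Re}\sigma$. In particular, $\mathcal Hu=\mathfrak B\hat u$ whenever $\hat u$ is analytic at $0$.

**Lemma 2.1.** *Let $u\in L^2(0,\infty)$, let $f$ be analytic at $0$ and let $\tau>0$. Then $\mathcal Hu=\mathfrak Bf$ on $(0,\tau)$ if and only if, for some $C,\sigma_0>0$,*

$$
|\hat u(s)-f(s)|\le C|s|^{-1}e^{-\tau\operatorname{Re}(1/s)}\qquad(\operatorname{Re}(1/s)\ge\sigma_0).
$$

*Proof.* Let $g=\mathcal Hu-\mathfrak Bf$ and take $\sigma_0$ so large that $e^{-\sigma_0\xi}g\in L^1$. The inequality says that $e^{\tau\sigma}\hat g(\sigma)$ is bounded for $\operatorname{Re}\sigma\ge\sigma_0$. This holds if $g=0$ on $(0,\tau)$. Conversely, the Paley–Wiener theorem applied to $e^{\tau\sigma}\hat g(\sigma)/\sigma$ shows that the primitive of $g$ vanishes on $(0,\tau)$. ∎

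## 3. Operator form of the symmetric problem and the radiated wave

The energy identity [12, Proposition 5.1] gives $\dot E=-\mu\int_{\mathbb R}q_x^2+u\dot H\le-2a\mu\dot H^2+u\dot H$. Hence

$$
E(t)+a\mu\int_{t_0}^t\dot H^2\le E(t_0)+\frac1{4a\mu}\int_{t_0}^tu^2\qquad(0\le t_0\le t). \tag{3.1}
$$

In particular, $J$ is finite, continuous and strictly convex on $L^2(0,\infty)$.

Solutions with $h_0$ even and $q_0$ odd keep this symmetry. Put $y=x-a$ and $\kappa=1+2a^3/3$. On $\mathcal I$ we have $q=-\dot Hx$ and $p=p(t,a)+\ddot H(x^2-a^2)/2$. Thus (1.1) becomes

$$
h_t+q_y=0,\qquad q_t+h_y-\mu q_{yy}=0\qquad(y>0), \tag{3.2}
$$

$$
q(t,0)=-a\dot H,\qquad \kappa\ddot H+2a\mu\dot H+2aH=2a(h-\mu q_y)(t,0)+u. \tag{3.3}
$$

With norms taken in $L^2(0,\infty)$, the energy is $E=\|h\|^2+\|q\|^2+aH^2+\kappa\dot H^2/2$.

We write this system as $\dot z=\mathcal Az+\mathcal Bu$, where $z=(H,G,h,q)$ and $G=\dot H$. The state space is $X=\mathbb C^2\times H^1(0,\infty)\times L^2(0,\infty)$, and $\mathcal B=(0,1/\kappa,0,0)$. The domain $\mathcal D(\mathcal A)$ is given by $q\in H^2$ and $q(0)=-aG$. Let $R(s)=(s-\mathcal A)^{-1}$. We use the following results of [12, Theorems 1.1, 3.6 and 4.4], the spectral ones being restricted to symmetric states.

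**Proposition 3.1.** *For $u\in L^2(0,T)$, system (1.1) has a unique solution with $H\in H^2(0,T)$, $h\in H^1(0,T;H^1(\mathcal E))$ and $q\in H^1(0,T;L^2(\mathbb R))\cap C([0,T];H^1(\mathbb R))\cap L^2(0,T;H^2(\mathcal E))$.*

*The operator $\mathcal A$ generates an analytic semigroup. Its spectrum lies in the union of the circle $\{\operatorname{Re}s=-\mu|s|^2/2\}$, the half-line $(-\infty,-1/\mu]$ and a finite subset of the open left half-plane. Moreover, $\|R(s)\|\le C/|s|$ for $|\arg s|\le3\pi/4$ and large $|s|$.*

Using the principal square root, define

$$
\omega(s)=\frac s{\sqrt{1+\mu s}},\qquad D(s)=\kappa s^2+2a\mu s+2a+2a^2s\sqrt{1+\mu s}.
$$

For $\operatorname{Re}s\ge0$ and $s\ne0$, we have $\operatorname{Re}\omega>0$ and $\operatorname{Re}(D(s)/s)\ge2a\mu$. Also $D(0)=2a$, and as $s\to0$,

$$
\operatorname{Re}\omega(s)=(1-\mu\operatorname{Re}s)\operatorname{Re}s+\tfrac\mu2|s|^2+O(|s|^3). \tag{3.4}
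$$

At points of the resolvent set where $\operatorname{Re}\omega>0$ and $D\neq0$, substitution gives

$$
R(s)\mathcal B=D(s)^{-1}\left(1,\ s,\ -a\omega e^{-\omega y},\ -ase^{-\omega y}\right). \tag{3.5}
$$

Suppose that $h_0$ and $q_0$ vanish for $y\ge L$, and let $w_0(y)=\int_y^Lh_0$. Functions on $(0,L)$ are extended by zero. On $L^2(0,L)$ define

$$
(Kf)(y)=\int_y^L(\xi-y)f(\xi)\,d\xi .
$$

Then $(Kf)''=f$ and $\|K^k\|\le L^{2k}/(2k)!$. For $s\ne-1/\mu$ put

$$
w^s=-\frac1{1+\mu s}\sum_{k\ge0}\left(\frac{s^2}{1+\mu s}\right)^kK^{k+1}(sw_0+q_0+\mu h_0'),
$$

$$
H^s=-w^s(0)/a,\qquad G^s=sH^s-H_0,\qquad h^s=-(w^s)',\qquad q^s=sw^s-w_0,
$$

$$
\ell(s)=\kappa(sG^s-G_0)+2a\mu G^s+2aH^s-2a\big(h^s-\mu(q^s)'\big)(0).
$$

The vector $Z(s)=(H^s,G^s,h^s,q^s)$ is supported in $y\le L$.

**Lemma 3.2.** *For admissible data, $Z$ and $\ell$ are analytic on $\mathbb C\setminus\{-1/\mu\}$, and $|\ell(s)|\le Ce^{C|s|^{1/2}}$ for $\operatorname{Re}s\ge0$. On the resolvent set,*

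$$
R(s)z_0=Z(s)-\ell(s)R(s)\mathcal B. \tag{3.6}
$$

*Proof.* By the bound on $K^k$, the series converges locally uniformly in $H^2(0,\infty)$. The same bound gives the growth estimate, since $|s^2/(1+\mu s)|\le|s|/\mu$ when $\operatorname{Re}s\ge0$.

We have $s^2w^s-(1+\mu s)(w^s)''=sw_0+q_0+\mu h_0'$. Consequently,

$$
sh^s+(q^s)'=h_0,\qquad sq^s+(h^s)'-\mu(q^s)''=q_0 .
$$

Zero volume means that $w_0(0)=-aH_0$, so $q^s(0)=-aG^s$. Thus $Z(s)\in\mathcal D(\mathcal A)$ and $(s-\mathcal A)Z(s)=z_0+\mathcal B\ell(s)$. ∎

The first function in Theorem 1.1 is

$$
\Phi=\mathfrak B\ell. \tag{3.7}
$$

The next two lemmas, proved in Appendix A, do not involve the boundary conditions. An *exterior solution* is a solution of (3.2) with the regularity of Proposition 3.1, with data supported in $[0,L]$, and with $\|h(t)\|^2+\|q(t)\|^2\le M^2$ for some $M$ and all $t\ge0$.

**Lemma 3.3.** *For an exterior solution there is a function $\alpha$, analytic in $\operatorname{Re}s>0$, such that*

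$$
(\hat h,\hat q)(s,y)=\alpha(s)\,(\omega/s,1)\,e^{-\omega y}\qquad(y>L).
$$

*For every $c>1$ there are $C,\gamma,d,T_0>0$, depending only on $c$, $\mu$, $M$ and $L$, such that*

$$
\|e^{\gamma y}h(t)\|+\|e^{\gamma y}q(t)\|\le Ce^{\gamma ct}\qquad(t\ge0), \tag{3.8}
$$

*and such that for $\operatorname{Re}s>0$, $|s|\le1$ and $T\ge T_0$,*

$$
|\alpha(s)|\le\frac C{\operatorname{Re}s}\,e^{cT\operatorname{Re}\omega(s)}\Big(e^{-dT}+\sup_{t\ge T}\|q(t)\|\Big). \tag{3.9}
$$

Since $K$ has spectrum $\{0\}$, the holomorphic functional calculus defines

$$
S=-2\big(\mu+\sqrt{\mu^2+4K}\big)^{-1}.
$$

This operator commutes with $K$, has spectrum $\{-1/\mu\}$ and satisfies $KS^2=\mu S+I$.

**Lemma 3.4.** *If an exterior solution has $\alpha\equiv0$, then it vanishes for $y>L$, $q_0=Sw_0$ and $q(t)=e^{tS}q_0$.*

Let the data be admissible and let $u\in L^2(0,\infty)$. By (3.1), $(h,q)$ is an exterior solution. By (3.5) and (3.6), for large $\operatorname{Re}s$,

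$$
\hat z(s)=Z(s)-\big(\ell(s)-\hat u(s)\big)R(s)\mathcal B,\qquad \alpha(s)=\frac{as}{D(s)}\big(\ell(s)-\hat u(s)\big). \tag{3.10}
$$

The second identity extends to $\operatorname{Re}s>0$ by analyticity.

**Proposition 3.5.** *For admissible data, the following are equivalent: (i) the data are trapped; (ii) $q_0=Sw_0$; (iii) $\Phi\in L^2(0,\infty)$.*

*Proof.* By (3.10), a control $u\in L^2$ gives $\alpha\equiv0$ exactly when $\hat u=\ell$, that is, when $\mathcal Hu=\Phi$. So (i) and (iii) are equivalent. They imply (ii) by Lemma 3.4.

Assume (ii) and put $w(t)=e^{tS}w_0=Ke^{tS}w_0''$. This function and its time derivatives decay exponentially in $H^2$. From $Kw_{tt}=\mu w_t+w$ we see that $h=-w_y$ and $q=w_t$ solve (3.2). Set $H=-w(t,0)/a$ and define $u$ by (3.3). This solution has the prescribed data and vanishes for $y\ge L$, and $u\in L^2$. ∎

Since $S$ is invertible, trapped data with $q_0=0$ or $h_0=0$ are zero.

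## 4. A necessary condition on the controls

In this section and the next, the data are admissible.

**Proposition 4.1.** *Let $T_k\to\infty$ and let $u_k\in\mathcal U(T_k,\beta)$ converge weakly to $u$. Then $\mathcal Hu=\Phi$ on $(0,\tau(\beta))$.*

*Proof.* Write $T=T_k$ and $\tau=\tau(\beta)$. Replacing $u_k$ by zero on $(T,\infty)$ changes neither $E(T)$ nor the weak limit. By (3.1), the energies are then uniformly bounded, and $E(t)\le e^{-\beta T^{1/3}}$ for $t\ge T$.

Fix $c>1$ and put $\eta_T=(\beta/(c\mu))^{1/2}T^{-1/3}$. If $s=1/T+i\eta$ with $|\eta|\le\eta_T$, then (3.4) gives $T\operatorname{Re}\omega(s)=\mu T\eta^2/2+O(1)$. For large $k$, (3.9) and (3.10) therefore yield

$$
\log\big|(\ell-\hat u_k)(1/T+i\eta)\big|\le-\tfrac12\big(\beta T^{1/3}-c\mu T\eta^2\big)+C\log T\qquad(|\eta|\le\eta_T). \tag{4.1}
$$

By Lemma 3.2, we can choose $A>0$ so that the functions

$$
F_k(s)=e^{-A\sqrt{1+s}}\big(\ell(s)-\hat u_k(s)\big)
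$$

are bounded in $\mathbb H^2$. They converge locally uniformly in $\operatorname{Re}s>0$ to $F=e^{-A\sqrt{1+s}}(\ell-\hat u)$.

Fix $s$ with $\operatorname{Re}s>0$ and apply (2.1) to $F_k(\cdot+1/T)$. On $|\eta|\le\eta_T$ we have $P_s(\eta)=\pi^{-1}\operatorname{Re}(1/s)+o(1)$ uniformly. Moreover, $\eta_T\log T\to0$ and

$$
\frac12\int_{-\eta_T}^{\eta_T}\big(\beta T^{1/3}-c\mu T\eta^2\big)\,d\eta=\frac23\beta T^{1/3}\eta_T=\frac{\pi\tau}{\sqrt c}.
$$

By (4.1), this interval contributes at most $-\tau c^{-1/2}\operatorname{Re}(1/s)+o(1)$. By Jensen's inequality, the rest of the line contributes at most

$$
\frac12\int_{\mathbb R}P_s(\eta)\log\big(1+|F_k(1/T+i\eta)|^2\big)\,d\eta\le\frac12\log\Big(1+\frac{C_1}{\operatorname{Re}s}\Big),
$$

where $C_1$ is independent of $k$, $s$ and $c$. Letting $k\to\infty$ and then $c\downarrow1$, we obtain

$$
|F(s)|\le(1+C_1/\operatorname{Re}s)^{1/2}\,e^{-\tau\operatorname{Re}(1/s)} .
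$$

If $\operatorname{Re}(1/s)\ge1$, then $|s|\le1$ and $\operatorname{Re}s\ge|s|^2$. Hence Lemma 2.1 applies with $f=\ell$. ∎

## 5. Control design

By (3.10), we need to make $\ell-\hat u$ small near the origin. We do so by making it divisible by a chosen function $b$.

Let $u_0$ be a real polynomial multiplied by $e^{-t}$. Such functions are dense in $L^2(0,\infty)$. Put $r=\frac14\min(1,1/\mu)$, so that $\ell_0=\ell-\hat u_0$ is analytic for $|s|<4r$.

Let $\Sigma\subset\{|s|<r/2\}$ be a compact segment invariant under conjugation. Let $b$ be analytic and nonzero outside $\Sigma$, including at infinity, with $b(\bar s)=\overline{b(s)}$. On the annulus $r/2<|s|<4r$, take the Laurent decomposition

$$
\ell_0/b=f_-+f_+ .
$$

Here $f_-$ is analytic for $|s|>r/2$ and vanishes at infinity, while $f_+$ is analytic for $|s|<4r$. The formulas

$$
\hat u=\hat u_0+bf_-\quad(|s|>r/2),\qquad \hat u=\ell-bf_+\quad(|s|<4r,\ s\notin\Sigma) \tag{5.1}
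$$

agree on the annulus. They define a function analytic outside $\Sigma\cup\{-1\}$.

For $0<\nu<\mu/2$ and $\rho>0$, set

$$
\Omega_\rho=\{s\ne0:\operatorname{Re}s\ge-\nu\min(|s|,\rho)^2\},\qquad \Gamma_\rho=\{s:0<|s|\le\rho,\ \operatorname{Re}s=-\nu|s|^2\}.
$$

**Lemma 5.1.** *Fix the data, $u_0$, $\nu$ and $B\ge1$. There are $\rho_0\in(0,r]$ and $C>0$ with the following property. Suppose that $\rho\le\rho_0$, that $\Sigma\cap\Omega_\rho=\emptyset$, and that*

$$
|b|\le B\ \text{ on }\Omega_\rho,\qquad B^{-1}\le|b|\le B\ \text{ on }\{|s|\ge r/2\}.
$$

*Then (5.1) defines a real control $u\in L^2(0,\infty)$, with $|\hat u(s)|\le C/(1+|s|)$ on $\Omega_\rho$, and*

$$
E(t)^{1/2}\le C\Big(e^{-\nu\rho^2t}+\sup_{s\in\Gamma_\rho}|b(s)e^{st}|\Big)\qquad(t\ge1). \tag{5.2}
$$

*Proof.* By Proposition 3.1, we can choose $\rho_0$ so that $\nu\rho_0^2<1/2$ and $\Omega_{\rho_0}$ lies in the resolvent set. By (3.4), we may also assume that $|D|\ge a$ and $\operatorname{Re}\omega\ge c_0|s|^2$ on $\Omega_{\rho_0}\cap\{|s|\le\rho_0\}$, for some $c_0>0$. Formula (3.5) shows that $R(s)\mathcal B$ is bounded in $X$ on this set. On the rest of $\Omega_{\rho_0}$ we have $\|R(s)\|\le C/|s|$. The same bound holds on $Q=\{|s|\ge R_1,\ |\arg s|\le3\pi/4\}$ for a fixed large $R_1\ge2$.

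Cauchy's formula on the circles of radii $3r$ and $r$ gives $|f_+|\le C$ for $|s|\le2r$, and $|f_-|\le C/|s|$ for $|s|\ge2r$. Hence $|\hat u|\le C/(1+|s|)$ on $\Omega_\rho\cup Q$. In particular $\hat u\in\mathbb H^2$, and $u$ is real by conjugation symmetry.

It follows that $\hat z=R(s)(z_0+\mathcal B\hat u)$ extends analytically to $\Omega_\rho\cup Q$. For $|s|\le\rho_0$ in this set, (3.6) gives

$$
\hat z(s)=Z(s)-b(s)f_+(s)R(s)\mathcal B. \tag{5.3}
$$

Thus $\|\hat z(s)\|_X\le C/(1+|s|)$ throughout $\Omega_\rho\cup Q$, with $C$ independent of $\rho$ and $b$.

Form a contour $\Gamma$ from $\Gamma_\rho\cup\{0\}$, the vertical segments joining its endpoints to $-\nu\rho^2\pm iR_1$, and the rays leaving those two points in the directions $e^{\pm3\pi i/4}$. Laplace inversion for functions analytic in a sector [1, Theorem 2.6.1] and Cauchy's theorem give

$$
z(t)=\frac1{2\pi i}\int_\Gamma e^{st}\hat z(s)\,ds.
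$$

The contour may pass through $0$ because $\hat z$ is bounded there.

For $t\ge1$, the segments and rays contribute $O(e^{-\nu\rho^2t})$. On $\Gamma_\rho$ we use (5.3). Since $Z$ is analytic in $|s|<4r$, its integral can be moved to the chord of $\Gamma_\rho$, and is also $O(e^{-\nu\rho^2t})$. The remaining term is at most $C\sup_{\Gamma_\rho}|be^{st}|$. Finally, $E\le C\|z\|_X^2$. ∎

We can now show that the condition in Proposition 4.1 is sharp.

**Proposition 5.2.** *If $u\in L^2(0,\infty)$ satisfies $\mathcal Hu=\Phi$ on $(0,\tau(\beta))$, then its distance to $\mathcal U(T,\beta)$ tends to zero as $T\to\infty$.*

*Proof.* Fix $u_0$ as above and numbers $\beta<\beta_1<\beta_2<\beta'$. Put

$$
\tau'=\tau(\beta'),\qquad \nu=\frac{\mu\beta_2}{2\beta'},\qquad \varphi(\eta)=\tfrac12(\beta'-\mu\eta^2)_+ .
$$

Then $\int_{\mathbb R}\varphi=\pi\tau'$ and $\varphi(\eta)+\nu\eta^2\ge\beta_2/2$ on $\mathbb R$. For $\varepsilon>0$ define

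$$
g(\zeta)=\frac1\pi\int_{\mathbb R}\frac{\varphi(\eta)\,d\eta}{\zeta+\varepsilon-i\eta},\qquad b_T(s)=\exp\big(-T^{1/3}g(T^{1/3}s)\big).
$$

For $\operatorname{Re}\zeta>-\varepsilon$, the function $\operatorname{Re}g$ is a Poisson integral of $\varphi$, and is therefore positive. Since $\varphi$ is uniformly continuous, we can fix $\varepsilon$ so small that

$$
\operatorname{Re}g(i\eta)+\nu\eta^2\ge(\beta_1+\beta_2)/4\qquad(\eta\in\mathbb R). \tag{5.4}
$$

The function $b_T$ is analytic and nonzero outside $\Sigma_T=T^{-1/3}(-\varepsilon+i\operatorname{supp}\varphi)$. It converges to $e^{-\tau'/s}$ uniformly outside each neighbourhood of $0$.

Take $\rho=(\beta_1/(2\nu))^{1/2}T^{-1/3}$. For large $T$ we have $\Omega_\rho\subset\{\operatorname{Re}s>-\varepsilon T^{-1/3}\}$, so $\Omega_\rho$ avoids $\Sigma_T$ and $|b_T|\le1$ on $\Omega_\rho$. Lemma 5.1 thus provides controls $u_T$, with constants independent of $T$.

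For $s\in\Gamma_\rho$, the point $\zeta=T^{1/3}s$ stays bounded and $\operatorname{Re}\zeta=O(T^{-1/3})$. By (5.4), for large $T$,

$$
\log|b_T(s)e^{sT}|=-T^{1/3}\big(\operatorname{Re}g(\zeta)+\nu|\zeta|^2\big)\le-\beta_1T^{1/3}/2.
$$

Now (5.2) gives $E(T)\le Ce^{-\beta_1T^{1/3}}$. Hence $u_T\in\mathcal U(T,\beta)$ for large $T$.

It remains to find the limit of $u_T$. On $i\mathbb R\setminus\{0\}$, the functions $\hat u_T$ converge pointwise to the function (5.1) formed with $b=e^{-\tau'/s}$. They are dominated by $C/(1+|s|)$, so $u_T$ converges in $L^2$. Let $\Phi_0=\mathfrak B\ell_0=\Phi-\mathcal Hu_0$. For large $\operatorname{Re}(1/s)$,

$$
e^{\tau'/s}\ell_0(s)=\frac1s\int_0^{\tau'}\Phi_0(\xi)e^{(\tau'-\xi)/s}\,d\xi+\frac1s\int_0^\infty\Phi_0(\tau'+\xi)e^{-\xi/s}\,d\xi .
$$

The first term is analytic for $s\ne0$ and vanishes at infinity. The second equals $\sum_k\Phi_0^{(k)}(\tau')s^k$, which is analytic at $0$. So the first term is $f_-$, and

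$$
u_T\longrightarrow u_0+\mathcal H\big[\mathbf 1_{(0,\tau')}\Phi_0\big]=\mathcal H\big[\mathbf 1_{(0,\tau')}\Phi+\mathbf 1_{(\tau',\infty)}\mathcal Hu_0\big].
$$

The distance from this limit to $u$ is at most $\|\Phi-\mathcal Hu\|_{L^2(\tau(\beta),\tau')}+\|u-u_0\|$. This is arbitrarily small for suitable $\beta'$ and $u_0$. ∎

## 6. The optimal control problem

### 6.1. Proofs of Theorem 1.1 and Corollary 1.2

By (3.5), the transfer function from $u$ to $\dot H$ is $\mathcal G(s)=s/D(s)$. It is bounded in the right half-plane. Let $\Delta$ be the outer function, positive on $(0,\infty)$, such that

$$
|\Delta(i\eta)|^2=1+|\mathcal G(i\eta)|^2 .
$$

Both $\Delta$ and $1/\Delta$ are bounded in the right half-plane. The next two lemmas are proved in Appendix B.

**Lemma 6.1.** *For admissible data, $\Delta$ and $\widehat{\bar u}$ extend analytically to a neighbourhood of $0$.*

**Lemma 6.2.** *Let the data be compactly supported. If for some $\beta>0$ there are $T_k\to\infty$ and a bounded sequence $u_k\in\mathcal U(T_k,\beta)$, then the data are admissible.*

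The second function in Theorem 1.1 is

$$
\Psi=\mathfrak B\big[\Delta(\ell-\widehat{\bar u})\big]. \tag{6.1}
$$

*Proof of Theorem 1.1.* (a) Let $\tau=\tau(\beta)$ and

$$
\mathcal U_\infty=\{u\in L^2(0,\infty):\mathcal Hu=\Phi\text{ on }(0,\tau)\}.
$$

The functionals $\|u\|^2$ and $J(u)$ are continuous, coercive and weakly lower semicontinuous. For each of them, Proposition 5.2 bounds the upper limit of the infima over $\mathcal U(T,\beta)$ by the infimum over $\mathcal U_\infty$. Proposition 4.1, applied to weakly convergent subsequences of minimizers, gives the reverse bound for the lower limit.

Since $\mathcal H$ is unitary, the unique element of least norm in $\mathcal U_\infty$ is $\mathcal H[\mathbf 1_{(0,\tau)}\Phi]$. This proves the first formula in (1.2). The elements of least norm in the closed convex sets $\mathcal U(T,\beta)$ converge weakly to it. Their norms also converge, so the convergence is strong.

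For the second formula, define $v$ by $\hat v=\Delta(\hat u-\widehat{\bar u})$. The map $u\mapsto v$ is a bijection of $L^2(0,\infty)$. Optimality of $\bar u$ and Plancherel's theorem give $J(u)=J(\bar u)+\|v\|^2$. We also have

$$
\hat v-\Delta(\ell-\widehat{\bar u})=\Delta(\hat u-\ell).
$$

By Lemma 2.1, $u\in\mathcal U_\infty$ if and only if $\mathcal Hv=\Psi$ on $(0,\tau)$. The least value of $\|v\|^2$ is therefore $\int_0^\tau\Psi^2$.

(b) Proposition 3.5 gives $\int_0^\infty\Phi^2=\infty$. Since $J(u)\ge\|u\|^2$, the formulas (1.2) then give $\int_0^\infty\Psi^2=\infty$.

(c) This follows from Lemma 6.2. ∎

*Proof of Corollary 1.2.* The entire function $\Psi$ is not in $L^2(0,\infty)$. Hence $\beta\mapsto\int_0^{\tau(\beta)}\Psi^2$ is an increasing bijection of $(0,\infty)$. Let $\beta_\delta$ be the point where it equals $\delta$.

If $\beta<\beta_\delta$, then for large $T$ the set $\mathcal U(T,\beta)$ contains a control with $J(u)\le J(\bar u)+\delta$. If $\beta>\beta_\delta$, then for large $T$ it contains none. The limit is thus $-\beta_\delta=-(3\pi\sqrt\mu\,\tau_\delta/2)^{2/3}$. ∎

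### 6.2. Proof of Theorem 1.3

A nondecreasing function satisfying (1.3) is $o(t)$, as one sees by integrating over $[t,2t]$.

*Necessity.* Suppose that $E(t)\le Ce^{-m(t)}$. Then $(h,q)$ is an exterior solution, and $\alpha\not\equiv0$ by Lemma 3.4 and Proposition 3.5.

We use (3.9) with $c=2$. Taking $T=T_0$ shows that $s^2\alpha(s)$ is bounded in the disc $\{|s|^2<\operatorname{Re}s\}$. Parametrize the upper half of its boundary by $\varrho=|s|\in(0,1)$. There $\operatorname{Re}\omega\le C\varrho^2$ by (3.4). With $m_1(T)=\min(m(T)/2,dT)$, we obtain constants $C_0>0$ and $c_1\ge d$ such that

$$
\Lambda(\varrho):=\log\frac{C_0}{|s^2\alpha(s)|}\ge m_1(T)-c_1T\varrho^2\qquad(T\ge T_0).
$$

By the second fact recalled in Section 2, $\Lambda\in L^1(0,1)$.

If $T\ge T_0$ and $m_1(T)\ge2c_1T\varrho^2$, then $T\le\Lambda(\varrho)/(c_1\varrho^2)$. So the set of such $T$ has measure at most $|\Lambda(\varrho)|/(c_1\varrho^2)$. Multiplying by $\varrho^2$, integrating in $\varrho$ and using Fubini's theorem, we get

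$$
\frac13\int_{T_0}^\infty\Big(\frac{m_1(T)}{2c_1T}\Big)^{3/2}dT\le\frac1{c_1}\int_0^1|\Lambda|\,d\varrho<\infty .
$$

Thus $m_1(T)=o(T)$, so $m_1=m/2$ for large $T$. This proves (1.3).

*Sufficiency.* Put $n_j=1+\lceil m(2^{j+1})\rceil$ and $\lambda_j=8\,(n_j/(\mu2^j))^{1/2}$. Condition (1.3) and monotonicity give $\sum n_j\lambda_j<\infty$. Choose $j_0\geq0$ so that $\varepsilon:=\sum_{j\ge j_0}n_j\lambda_j\le r/4$, and let

$$
b(s)=\prod_{j\ge j_0}(1+\lambda_j/s)^{-n_j},\qquad\Sigma=[-\varepsilon,0],\qquad\nu=\mu/4 .
$$

For $|s|\ge r/2$ we have $\big|\log|b|\big|\le4\varepsilon/r\le1$. On every $\Omega_\rho$ we have $\operatorname{Re}(1/s)\ge-\mu/4$. So $\Omega_\rho$ avoids $\Sigma$, and $|1+\lambda_j/s|\ge e^{-\mu\lambda_j/2}$ there. Every subproduct of $b$ therefore has modulus at most $e$ on $\Omega_\rho$. Apply Lemma 5.1 with $u_0=0$, $B=e$ and $\rho=\rho_0$.

Let $s\in\Gamma_{\rho_0}$ and $t\in[2^j,2^{j+1}]$, with $j\ge j_0$. If $|s|\le\lambda_j/4$, then $|b(s)|\le e\,3^{-n_j}$. Otherwise,

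$$
|e^{st}|\le\exp(-\mu\lambda_j^22^j/64)=e^{-n_j}.
$$

In both cases $|b(s)e^{st}|\le e^{1-m(t)}$. Since $m(t)=o(t)$, estimate (5.2) completes the proof. ∎

## 7. Appendix

### 7.1. Appendix A

*Proof of Lemma 3.3.* For $y>L$, the transformed equations are $s\hat h=-\hat q'$ and $\hat q''=\omega^2\hat q$. Since $\hat q\in L^2$, this gives the stated form, with

$$
\alpha(s)=\int_Y^{Y+1}\hat q(s,y)e^{\omega y}\,dy\qquad\text{for every }Y\ge L. \tag{7.1}
$$

In particular, $\alpha$ is analytic.

For an integer $n$, let $\chi(y)=e^{\gamma\min(y,n)}-1$ and $N(t)^2=\int\chi^2(h^2+q^2)$. We have $\chi(0)=0$ and $0\le\chi'\le\gamma(1+\chi)$. Integration by parts gives

$$
\begin{aligned}
\tfrac12(N^2)'&=\int\big(2\chi\chi'hq-\mu\chi^2q_y^2-2\mu\chi\chi'qq_y\big)\\
&\le\int\big(\chi\chi'(h^2+q^2)+\mu(\chi')^2q^2\big)\le\gamma(1+\mu\gamma)(N+M)^2 .
\end{aligned}
$$

Use $(N+M)^2\le(1+\gamma)N^2+(1+1/\gamma)M^2$, and choose $\gamma$ with $(1+\mu\gamma)(1+\gamma)\le c':=(1+c)/2$. Gronwall's lemma and the limit $n\to\infty$ give (3.8), even with $c'$ in place of $c$.

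For $t\le T$ it follows that $\|q(t)\|_{L^2(cT,\infty)}\le Ce^{-dT}$, where $d=\gamma(c-c')$. Take $Y=cT$ in (7.1) and split the Laplace integral at $t=T$. This proves (3.9). ∎

*Proof of Lemma 3.4.* By uniqueness of Laplace transforms, $h=q=0$ for $y>L$. Let $w(t,y)=\int_y^Lh(t,\xi)\,d\xi$. Then $w_t=q$, and applying $K$ to the second equation in (3.2) gives $Kq_t=w+\mu q$.

Put $f=q-Sw$. Since $\mu-KS=-S^{-1}$, we find $Kf_t=-S^{-1}f$. The function $f$ is bounded in $L^2(0,L)$, so for $\operatorname{Re}s>0$,

$$
\hat f(s)=(I+sSK)^{-1}SKf(0).
$$

We have $\|(SK)^k\|\le\|S\|^kL^{2k}/(2k)!$. Hence the right side is an entire function bounded by $Ce^{C|s|^{1/2}}$. It is also bounded by $C/\operatorname{Re}s$ in the right half-plane. By the Phragmén–Lindelöf theorem in $\{\operatorname{Re}s<1\}$ and Liouville's theorem, it vanishes.

Therefore $q=Sw$ for all $t\ge0$, and $q_t=Sq$. ∎

### 7.2. Appendix B

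*Proof of Lemma 6.1.* The function $\log\Delta(s)-\frac12\log(1+\mathcal G(s)\mathcal G(-s))$ is analytic in a small right half-disc centred at $0$. Its real part tends to zero on the diameter. By Schwarz reflection, $\Delta$ is analytic at $0$.

By (3.10), the Laplace transform of the optimal velocity is $Y(s)=G^s+\mathcal G(s)(\widehat{\bar u}(s)-\ell(s))$. The first order condition for $J$ says that the $L^2$ function

$$
\widehat{\bar u}(i\eta)+\mathcal G(-i\eta)Y(i\eta)
$$

is orthogonal to $\mathbb H^2$. It is thus the boundary value of a function in the Hardy space of the left half-plane. On the diameter, it is also the $L^2$ boundary value of

$$
\big(1+\mathcal G(s)\mathcal G(-s)\big)\widehat{\bar u}(s)+\mathcal G(-s)\big(G^s-\mathcal G(s)\ell(s)\big),
$$

which is analytic in the right half-disc. By Morera's theorem, this last function extends analytically across the diameter. Since $\mathcal G(0)=0$, it follows that $\widehat{\bar u}$ is analytic at $0$. ∎

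*Proof of Lemma 6.2.* Split each solution into a symmetric part ($h$ even, $q$ odd) and an antisymmetric part ($h$ odd, $q$ even, $H=0$). These solve (1.1) with controls $u_k$ and $0$ respectively, and their energies add. By (3.1), both are exterior solutions, with a bound $M$ independent of $k$.

Consider first the symmetric part. By (3.8), $h(t)$ is integrable. The volume $V=2aH+2\int_0^\infty h$ is conserved, by the first equations in (3.2) and (3.3). At time $T_k$, split the integral at $y=3T_k$ and use (3.8) with $c=2$. This gives

$$
|V|\le C\big(T_kE(T_k)\big)^{1/2}+Ce^{-\gamma T_k}\longrightarrow0 .
$$

Hence $V=0$.

Now let $(h,q)$ denote the antisymmetric part. It does not depend on $k$, and its energy is nonincreasing. On $\mathcal I$ the flux is constant in $x$ and $p=-xq_t$. The boundary condition at $y=0$ is therefore

$$
aq_t(t,0)+(h-\mu q_y)(t,0)=0. \tag{7.2}
$$

Form $h^s$ and $q^s$ from the data of this part, as in Section 3. The two fluid equations in the proof of Lemma 3.2 do not use zero volume. Hence

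$$
(\hat h,\hat q)=(h^s,q^s)+\alpha(s)(\omega/s,1)e^{-\omega y}\qquad(y>0).
$$

Transforming (7.2) shows that $(as+\sqrt{1+\mu s})\,\alpha(s)$ agrees with a function analytic on $\mathbb C\setminus\{-1/\mu\}$. So $\alpha$ is analytic at $0$. On the other hand, (3.9) gives

$$
|\alpha(1/T_k)|\le CT_k\,e^{-\beta T_k^{1/3}/2}.
$$

Thus $\alpha\equiv0$. By Lemma 3.4, the solution vanishes for $y>L$, $q_0=Sw_0$ and $q(t)=e^{tS}q_0$.

Integrating the second equation in (3.2) gives $(h-\mu q_y)(t,0)=\int_0^Lq_t\,dy$. So (7.2) becomes $\int_0^L(q_t-aq_{ty})\,dy=0$. On $H^1$ functions vanishing at $L$, differentiation commutes with $K$, and hence with $S$. Therefore $f=S(q_0-aq_0')$ satisfies

$$
\int_0^Le^{tS}f\,dy=0\qquad(t\ge0).
$$

Consequently $\int_0^LS^jf\,dy=0$ for all $j\ge0$. Since $S$ has spectrum $\{-1/\mu\}$, the operator $K=\mu S^{-1}+S^{-2}$ is a norm limit of polynomials in $S$. It follows that

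$$
0=\int_0^LK^jf\,dy=\int_0^L\frac{y^{2j}}{(2j)!}f(y)\,dy\qquad(j\ge0).
$$

Even polynomials are dense in $L^2(0,L)$, so $f=0$. Thus $q_0=aq_0'$ with $q_0(L)=0$, which gives $q_0=0$ and then $w_0=0$. The antisymmetric part vanishes. ∎
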